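# The Limit Law of Complexity in Smooth Scenario Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the Bayesian scenario approach, the risk of a solution is evaluated conditionally on its complexity, starting from a prior on the distribution of the complexity. This paper asks which distributions actually occur. We consider smooth convex programs with compact uncertainty, finitely many non-degenerate worst cases, and a continuous positive sampling density near them. As the sample grows, the complexity converges in law to a sum of independent Bernoulli variables. The Bernoulli parameters are eigenvalues of a matrix built from the robust program, and do not depend on the density. The conditional Beta formula for the risk, which is false in general, becomes exact at every complexity of positive limit probability. We then consider smooth, strictly feasible programs with a strongly convex cost whose linear term is random. Under a condition on the multipliers that holds for all affine constraints, the limit is a mixture of the same laws, and the Beta formula is asymptotically valid as a bound, for every sampling distribution with compact support.

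## I. INTRODUCTION AND PROBLEM POSITION

Let $\delta_1,\delta_2,\ldots$ be independent scenarios with distribution $\mathbb P$, whose support $\Delta$ is a compact metric space. We study the scenario program

$$SP_N:\quad \min_{x\in\mathcal X} f(x)\quad\text{subject to: } g(x,\delta_i)\le 0,\quad i=1,\ldots,N. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $f$ and $g(\cdot,\delta)$ are convex on $\mathbb R^d$, and $g$ is continuous. Every program with finitely many scenarios is assumed to have a solution, and ties are broken by a fixed measurable rule. The solution of (1) is $x_N^*$.

*Definition 1 (risk):* The risk of $x$ is $V(x)=\mathbb P\{\delta: g(x,\delta)>0\}$. ★

*Definition 2 (complexity):* A *support set* is a sub-sample that alone yields the solution $x_N^*$. It is *irreducible* if no proper subset is a support set. The *complexity* $s_N^*$ is the least cardinality of a support set. ★

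Classical results [4], [5] give $s_N^*\le d$ and $\mathbb P^N\{V(x_N^*)\le\epsilon\}\ge B_{N,d}(\epsilon)$, where

$$B_{N,h}(\epsilon)=1-\sum_{i=0}^{h-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i} \tag{2}$$

is the Beta$(h,N-h+1)$ distribution function. Garatti and Campi [11] showed that the conditional analogue

$$\mathbb P^N\{V(x_N^*)\le\epsilon\mid s_N^*=h\}\ge B_{N,h}(\epsilon) \tag{3}$$

is false. They recovered conditional bounds by placing a prior $\pi'$ on the vector $\boldsymbol p=(p_0,\ldots,p_d)$, $p_h=\mathbb P^N\{s_N^*=h\}$, and proposed Dirichlet priors, which spread over the whole simplex.

The vector $\boldsymbol p$, however, is produced by an optimization problem. Which points of the simplex does a smooth problem produce, and can $\boldsymbol p$ be read from $f$, $g$ and $\Delta$ without knowing $\mathbb P$? The answer also bears on (3). In the counterexample of [11], the conditioning event has vanishing probability. The next example shows that excluding such events does not rescue (3), even asymptotically.

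*Example 1:* Let $\mathcal X=\mathbb R^2$, $f(x)=\frac12\|x\|^2-x_2$, and $E=\bigcup_{j\in\mathbb Z}[L^j,2L^j]$ with $L>2$. With probability $1/2$ the constraint is $x_1\le0$. Otherwise, $U$ is drawn uniformly from $[0,1/2]$, and the constraint is $x_2\le U$ if $U\in E$ and $x_2-x_1\le U$ if $U\notin E$.

Once $x_1\le 0$ and at least one $U$ have been drawn, $x_N^*=(0,U_{\min})$ and $V(x_N^*)=U_{\min}$. Moreover, $s_N^*=1$ exactly when $U_{\min}\in E$. Since $NU_{\min}$ converges in total variation to a unit exponential, $p_1=\int_{NE}e^{-u}du+o(1)$, which stays away from zero. Fix $t>0$. Along $N=\lceil tL^j\rceil$,

$$\lim_{j\to\infty}\mathbb P^N\{NV(x_N^*)\le t\mid s_N^*=1\}\le\frac{t}{(L-1)(e^{-t}-e^{-2t})}.$$

This is arbitrarily small for large $L$, whereas (3) would give at least $1-e^{-t}$. ★

The contributions of this paper are as follows.

- In Section II, we compute the limit of $\boldsymbol p$ for a fixed program with non-degenerate worst cases and a positive continuous density near them. We show that (3) becomes an equality in the limit whenever $\lim p_h>0$.
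- In Section III, we drop the assumptions on the worst cases and on the density, and randomize the linear term of a strongly convex cost instead. In particular, an arbitrarily small perturbation of this kind removes the behavior in Example 1.
- In Section IV, we determine the part of the simplex reached by the programs of Section II, and its mass under the flat Dirichlet prior.
- In Section V, we work out an example.

The dimension $d$ is fixed throughout. The only finite-sample estimate is Proposition 1.

Earlier conditional theory takes the law of the complexity as an input. This is the case in [11] and in its development [12]. Calafiore [2] expresses the conditional risk through the values of $p_h$ at all sample sizes, obtains equality in (3) when these values are constant, and computes them for some special schemes. The bounds in [6] and the sharp ones in [3] need no such input, but they are joint rather than conditional. Structure is used in [16], [19] to bound the largest possible complexity, and discretization theory [18] gives convergence rates for the solution. To our knowledge, the limit law of the complexity has not been determined before for general smooth programs. Related results in geometry are credited where they arise.

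## II. THE COMPLEXITY OF A REGULAR PROGRAM

Let $\bar x$ solve the robust program

$$RP:\quad\min_{x\in\mathcal X}f(x)\quad\text{subject to: } g(x,\delta)\le0\ \text{ for all }\delta\in\Delta. \tag{4}$$

Apart from the condition on $\mathbb P$, the following is the usual non-degeneracy setting of semi-infinite programming [13]. "Smooth" means $C^\infty$.

*Assumption 1 (regularity):* The point $\bar x$ is interior to $\mathcal X$, $f$ is smooth near $\bar x$, and $g(\bar x,\cdot)$ vanishes at exactly $r\ge1$ points $\bar\delta_1,\ldots,\bar\delta_r$, the *worst cases*. Moreover:

i. Near each $\bar\delta_j$, $\Delta$ has coordinates $(u,y)$ ranging over a neighborhood of $0$ in $\mathbb R^{a_j}\times\mathbb R_+^{b_j}$, with $a_j+b_j\ge1$ and $\bar\delta_j$ at the origin. In these coordinates, $\mathbb P$ has a continuous positive density and $g$ is smooth near $(\bar x,\bar\delta_j)$. At that point, $g_{uu}\prec0$ and $\partial g/\partial y_l<0$ for all $l$.

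ii. The vectors $c_j=\nabla_xg(\bar x,\bar\delta_j)$ are linearly independent, and $\nabla f(\bar x)+\sum_j\bar\lambda_jc_j=0$ with all $\bar\lambda_j>0$.

iii. Let $C=[c_1\cdots c_r]$ and let the columns of $Z$ be an orthonormal basis of $\ker C^T$. With derivatives of $g$ taken at $(\bar x,\bar\delta_j)$, put

$$Q=\nabla^2f(\bar x)+\sum_j\bar\lambda_j\,g_{xx},\qquad H_j=-\bar\lambda_j\,g_{xu}g_{uu}^{-1}g_{ux},\qquad H=\sum_jH_j. \tag{5}$$

Then $Z^T(Q+H)Z\succ0$. ★

A worst case may thus lie in the interior of $\Delta$, on a curved boundary, or on a face of a box. Different worst cases may be of different types. The matrix $Q\succeq0$ is the curvature of the Lagrangian with the worst cases held fixed, and $H\succeq0$ is the curvature added by their motion as $x$ varies. Empty determinants equal one.

*Theorem 1:* Under Assumption 1, let $q_1,\ldots,q_{d-r}\in[0,1]$ be the eigenvalues of $(Z^T(Q+H)Z)^{-1}Z^THZ$, and define $\bar p_0,\ldots,\bar p_d$ by

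$$\sum_{h=0}^d\bar p_hz^h=z^r\,\frac{\det Z^T(Q+zH)Z}{\det Z^T(Q+H)Z}=z^r\prod_{i=1}^{d-r}(1-q_i+q_iz). \tag{6}$$

Then $\mathbb P^N\{s_N^*=h\}\to\bar p_h$ for every $h$. That is, $s_N^*-r$ converges in law to a sum of independent Bernoulli$(q_i)$ variables. Moreover, if $\bar p_h>0$, then

$$\sup_{\epsilon\in[0,1]}\left|\mathbb P^N\{V(x_N^*)\le\epsilon\mid s_N^*=h\}-B_{N,h}(\epsilon)\right|\to0.$$

The proof counts the support sets that have $k_j+1$ scenarios near $\bar\delta_j$. We first need suitable coordinates and a moment identity.

*Lemma 1:* For each $j$ there are coordinates $\delta=\Psi_j(x,\zeta)$ near $\bar\delta_j$, with $\zeta=(v,\tilde y)\in\mathbb R^{a_j}\times\mathbb R_+^{b_j}$, that depend smoothly on $x$ near $\bar x$ and satisfy $\Psi_j(\bar x,0)=\bar\delta_j$ and

$$g(x,\Psi_j(x,\zeta))=G_j(x)-D(\zeta),\qquad D(\zeta)=\tfrac12\|v\|^2+\sum_l\tilde y_l, \tag{7}$$

for a smooth $G_j$. With $\gamma_j(x,\zeta)=(\nabla_xg)(x,\Psi_j(x,\zeta))$ and $R_j=\partial_v\gamma_j(\bar x,0)$,

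$$\gamma_j(x,0)=\nabla G_j(x),\qquad\nabla^2G_j(\bar x)=g_{xx}+R_jR_j^T,\qquad H_j=\bar\lambda_jR_jR_j^T. \tag{8}$$

*Proof:* The Morse lemma with parameters gives $g(x,u,0)=G_j(x)-\frac12\|v(x,u)\|^2$ with $v_u$ invertible. By Taylor's formula, $g(x,u,y)=g(x,u,0)-\sum_ly_l\chi_l(x,u,y)$ with $\chi_l$ smooth and positive. Taking $\tilde y_l=y_l\chi_l$ gives (7).

On the face $y=0$ we have $\nabla_xg=\nabla G_j-v_x^Tv$. Hence $\gamma_j(x,0)=\nabla G_j(x)$ and $R_j=-v_x^T$. At $v=0$, we also have $g_{xx}=\nabla^2G_j-v_x^Tv_x$, $g_{xu}=-v_x^Tv_u$ and $g_{uu}=-v_u^Tv_u$. These give (8). ∎

For $t\geq0$, write $t\circ(v,\tilde y)=(\sqrt t\,v,t\tilde y)$. Each $\zeta\ne0$ equals $t\circ\omega$ for a unique $t>0$ and a unique $\omega$ in the compact set $\{D=1\}$. By homogeneity,

$$d\zeta=\kappa_j\alpha_jt^{\alpha_j-1}dt\,\nu_j(d\omega),\qquad\alpha_j=a_j/2+b_j, \tag{9}$$

where $\kappa_j$ is the volume of $\{D\le1\}$ and $\nu_j$ is a probability measure. Under $\nu_j$, the component $v$ of $\omega$ has mean zero by symmetry. Its covariance is $I/\alpha_j$, as follows by inserting (9) into the Gaussian identity $\int vv^Te^{-D}d\zeta=I\int e^{-D}d\zeta$.

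For $k=(k_1,\ldots,k_r)$, define $P_k$ by

$$\sum_kP_k\,z_1^{k_1}\cdots z_r^{k_r}=\frac{\det Z^T(Q+\sum_jz_jH_j)Z}{\det Z^T(Q+H)Z}. \tag{10}$$

Only indices with $|k|:=\sum_jk_j\le d-r$ occur, and $\sum_kP_k=1$. We also write

$$K(M,C)=\left|\det\begin{bmatrix}M&C\\C^T&0\end{bmatrix}\right|.$$

*Lemma 2:* Let $|k|\le d-r$. Let $\omega_{ji}\sim\nu_j$, $i=0,\ldots,k_j$, $j=1,\ldots,r$, be independent, with components $v_{ji}$. Let $Y$ have columns $R_j(v_{ji}-v_{j0})$, $i\ge1$. Then

$$\frac{\mathbb E\,K(Q,[C\ Y])}{K(Q+H,C)}=P_k\prod_j\frac{(k_j+1)!}{(\alpha_j\bar\lambda_j)^{k_j}}. \tag{11}$$

*Proof:* Complete $Z$ to an orthonormal basis and expand along the rows and columns of $C$. This gives

$$K(Q,[C\ Y])=\det(C^TC)\,K(\tilde Q,Z^TY),\qquad K(Q+H,C)=\det(C^TC)\det Z^T(Q+H)Z, \tag{12}$$

where $\tilde Q=Z^TQZ$. By continuity, it suffices to treat $\tilde Q\succ0$. Write $Y=RW$, where $R=[R_1\cdots R_r]$ and $W$ is block diagonal, its $j$-th block having columns $v_{ji}-v_{j0}$. With $M=R^TZ\tilde Q^{-1}Z^TR$, the Schur complement and Cauchy–Binet formulas give

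$$K(\tilde Q,Z^TY)=\det\tilde Q\,\sum_{I,I'}\det W_I\,\det M_{I,I'}\,\det W_{I'}.$$

Only row sets $I,I'$ with $k_j$ rows in block $j$ contribute.

A minor of block $j$ with rows $I_j$ is the determinant with the $k_j+1$ independent columns $(1,(v_{ji})_{I_j})$. The expected product of two such determinants is $(k_j+1)!$ times the determinant of the mixed second moments of one column (Andréief's identity). It therefore equals $(k_j+1)!\,\alpha_j^{-k_j}$ if $I_j=I_j'$, and zero otherwise.

Finally, $\det\tilde Q\sum_I\det M_{I,I}$ is the coefficient of $\prod_jz_j^{k_j}$ in $\det Z^T(Q+\sum_jz_jR_jR_j^T)Z$. Now use (8), (10) and (12). ∎

*Proof of Theorem 1:* Fix $k$ with $|k|\le d-r$, and put $h=r+|k|$. Below, $o(1)$ refers to $\max_jt_j\to0$, with no condition on the ratios of the $t_j$.

*Step 1 (optimality conditions).* Consider $h$ scenarios $\delta_{ji}$ near $\bar\delta_j$, $i=0,\ldots,k_j$, and the equations

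$$\nabla f(x)+\sum_{j,i}\lambda_{ji}\nabla_xg(x,\delta_{ji})=0,\qquad g(x,\delta_{ji})=0\ \text{ for all }j,i. \tag{13}$$

Write $\delta_{ji}=\Psi_j(x,t_{ji}\circ\omega_{ji})$ and $\lambda_{ji}=\lambda_j\mu_{ji}$, where $\mu_j$ is a positive probability vector. By (7), the equations say that $t_{ji}=t_{j0}=:t_j$ and

$$\nabla f(x)+\sum_j\lambda_j\sum_i\mu_{ji}\gamma_j(x,t_j\circ\omega_{ji})=0,\qquad G_j(x)=t_j. \tag{14}$$

At $t=0$, this system does not depend on $(\mu,\omega)$ and is solved by $(\bar x,\bar\lambda)$. By (8), its Jacobian determinant in $(x,\lambda)$ there has modulus $K(Q+H,C)>0$.

The implicit function theorem thus gives a unique nearby solution for every $\xi=(t,\mu,\omega)$ with $t$ small. This solution tends to $(\bar x,\bar\lambda)$ uniformly in $(\mu,\omega)$. The modulus of the Jacobian determinant of (14) at it is $K_0(\xi)=K(Q+H,C)+o(1)$.

Let $K_1(\xi)$ be the modulus of the Jacobian determinant of (13) in $(x,(\lambda_{ji}))$, with the scenarios held fixed. Thus $K_1=K(Q_\xi,C_\xi)$, where $Q_\xi=Q+o(1)$ is the Hessian of the Lagrangian and $C_\xi$ has columns $\gamma_j(x,t_j\circ\omega_{ji})$. Subtracting column $j0$ from column $ji$ leaves $\sqrt{t_j}\,(R_j(v_{ji}-v_{j0})+o(1))$. Doing the same with the rows, we get

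$$K_1(\xi)=\big(K(Q,[C\ Y])+o(1)\big)\prod_jt_j^{k_j}. \tag{15}$$

*Step 2 (support sets and their risk).* Let $\Omega$ be the set of $\xi$ with all $t_j$ positive and below a small fixed threshold, and with $K_1(\xi)>0$. For $\xi\in\Omega$, the matrix $C_\xi$ has full column rank, and $Q_\xi\succeq 0$ is positive definite on $\ker C_\xi^T$. Since all multipliers are positive, $x$ is the unique solution of the program with scenarios $(\delta_{ji})$, and its multipliers are unique. The scenarios therefore determine $\xi$, so $\xi\mapsto(\delta_{ji})$ is injective on $\Omega$.

Let $E_k$ be the event that some $h$ of the $N$ scenarios, listed by increasing index within each group $j$, form a tuple in the image of $\Omega$, while all other constraints hold strictly at its solution $x$. On $E_k$ we have $x_N^*=x$. Every support set must carry multipliers, so by their uniqueness it contains the tuple. Hence $s_N^*=h$. The tuple is the set of active scenarios. Consequently, different choices of the groups, and different values of $k$, give disjoint events.

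In the coordinates of Lemma 1, $\mathbb P(d\delta)=\varrho_j(x,\zeta)d\zeta$ with $\varrho_j$ continuous and positive. Put $m_j=\kappa_j\varrho_j(\bar x,0)$. By compactness, $g(x,\cdot)<0$ outside the coordinate neighborhoods when $x$ is near $\bar x$. So (7) and (9) give

$$V(x)=(1+o(1))\sum_jm_jt_j^{\alpha_j},\qquad\mathbb P\{g(x,\delta)=0\}=0. \tag{16}$$

It follows that, for an open interval $O$,

$$\mathbb P^N\{E_k,\ NV(x_N^*)\in O\}=\frac{N!}{(N-h)!\prod_j(k_j+1)!}\int\mathbf 1_{\{NV(x)\in O\}}(1-V(x))^{N-h}\,d\mathbb P^h, \tag{17}$$

where the integral is over the image of $\Omega$.

*Step 3 (change of variables).* We use the identity that underlies Kac–Rice formulas [1]. Suppose $(a,b)$ and $(a',b')$ are coordinate systems with $da\,db=m\,da'db'$, and that $F_a$ and $F_{a'}$ are nonsingular. Then, on $\{F=0\}$,

$$db=m\,\frac{|\det F_a|}{|\det F_{a'}|}\,db'.$$

This follows by comparing the coordinate systems $(F,b)$ and $(F,b')$.

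Let $F$ be the left-hand side of (13). Take $a=(x,(\lambda_{ji}))$ and $b=(\delta_{ji})$. Take $a'=(x,(\lambda_j),(t_{ji})_{i\ge1})$ and $b'=\xi$. Then $|\det F_a|=K_1$. Subtracting constraint $j0$ from constraint $ji$ turns the latter into $t_{j0}-t_{ji}$, which shows that $|\det F_{a'}|=K_0$.

We also have $\prod_id\lambda_{ji}=\lambda_j^{k_j}d\lambda_jd\mu_j$, where the simplex of $\mu_j$ has volume $1/k_j!$. With (9) and (15), we obtain on $\Omega$

$$d\mathbb P^h=\left(\frac{K(Q,[C\ Y])}{K(Q+H,C)}+o(1)\right)\prod_j\left[(\bar\lambda_jt_j)^{k_j}\big(m_j\alpha_jt_j^{\alpha_j-1}\big)^{k_j+1}dt_j\,d\mu_j\prod_{i=0}^{k_j}\nu_j(d\omega_{ji})\right].$$

*Step 4 (passage to the limit).* Substitute $\eta_j=Nm_jt_j^{\alpha_j}$. The $j$-th bracket becomes

$$N^{-(k_j+1)}(\alpha_j\bar\lambda_j)^{k_j}\,\eta_j^{k_j}\,d\eta_j\,d\mu_j\prod_i\nu_j(d\omega_{ji}).$$

Fix $(\eta,\mu,\omega)$ with $K(Q,[C\ Y])>0$. By (15), $\xi\in\Omega$ for large $N$. By (16), $NV(x)\to\sum_j\eta_j$. Fatou's lemma in (17), followed by Lemma 2, gives

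$$\liminf_N\mathbb P^N\{E_k,\ NV(x_N^*)\in O\}\ge P_k\int\mathbf 1_{\{\sum_j\eta_j\in O\}}\prod_j\frac{\eta_j^{k_j}e^{-\eta_j}}{k_j!}\,d\eta=P_k\,\Gamma_h(O), \tag{18}$$

where $\Gamma_h$ is the Gamma law with shape $h$ and unit scale.

For a given $\tau>0$, apply (18) to every $k$, with $O=(0,\tau)$ and with $O=(\tau,\infty)$. These finitely many events are disjoint, and their lower bounds sum to one. Hence every lower bound is a limit, and the complement of their union has vanishing probability. Summing over $|k|=h-r$ gives

$$\mathbb P^N\{s_N^*=h\}\to\bar p_h,\qquad\mathbb P^N\{s_N^*=h,\ NV(x_N^*)\le\tau\}\to\bar p_h\,\Gamma_h([0,\tau]).$$

We also have $B_{N,h}(\tau/N)\to\Gamma_h([0,\tau])$. Convergence of distribution functions to a continuous one is uniform, which proves the last assertion. ∎

If $Z^TQZ=0$, as in linear programs, the complexity tends to $d$. If the worst cases do not move, it tends to $r$. In between, each eigendirection costs one more scenario with probability $q_i$, the share of its curvature that is due to the motion of the worst cases.

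The binomial case of (6) has a geometric relative in [9, Corollary 5.1]. There, the products of the volumes of dual Voronoi and Delaunay faces are shown to sum, per unit volume, to binomial coefficients.

## III. A PRIOR ON THE COST

We now replace $f(x)$ by $f(x)-w^Tx$, where $w$ is independent of the scenarios and has a density $\rho$. This density may express uncertainty about the cost, or it may describe a small perturbation added by the user. Let $\mathrm P$ be the joint law of $w$ and the scenarios. The risk is still computed under $\mathbb P$, which may now be singular or have atoms.

Let $\bar x(w)$ be the robust solution. A *multiplier* for it is a finite positive measure $\lambda$ on $\{\delta:g(\bar x(w),\delta)=0\}$ such that $\nabla f-w+\int\nabla_xg\,d\lambda=0$ at $\bar x(w)$.

*Assumption 2:*

i. $\mathcal X=\mathbb R^d$, and $f$ is $C^2$ with $\nabla^2f\succeq cI$ for some $c>0$. The derivatives $\nabla_xg$ and $g_{xx}$ exist and are jointly continuous.

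ii. There is $x^\circ$ with $\max_{\delta\in\Delta}g(x^\circ,\delta)<0$.

iii. For $\rho$-almost every $w$, all multipliers give the same matrix
$$Q(w)=\nabla^2f(\bar x(w))+\int g_{xx}(\bar x(w),\delta)\,\lambda(d\delta).\qquad ★$$

Condition iii holds if the multiplier is almost surely unique. It always holds if $g$ is affine in $x$.

By strong convexity, $x_N^*(w)$ and $\bar x(w)$ are $1/c$-Lipschitz in $w$. Their Jacobians $J_N(w)$ and $J(w)$ therefore exist almost everywhere. The next lemma recovers the complexity from $J_N$. For projections onto polyhedral cones, the link between the Jacobian and the active face is well known [15].

*Lemma 3:* Let Assumption 2.i–ii hold, and fix $\delta_1,\ldots,\delta_N$.

(a) For every $w$, the multiplier vectors of $SP_N$ form a nonempty polytope. Their total mass is bounded independently of the sample, locally uniformly in $w$. The supports of the vertices are exactly the irreducible support sets.

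(b) For almost every $w$, every irreducible support set $A$ has $s_N^*$ elements, and its constraint gradients form a basis of $\ker J_N$. If $Q_A$ is the Hessian of its Lagrangian, then $0\preceq J_N\preceq Q_A^{-1}$ and

$$z^{s_N^*}=\det\big(zI+(1-z)Q_AJ_N\big). \tag{19}$$

*Proof:* (a) Multipliers exist by condition ii. Put $f_w(x)=f(x)-w^Tx$. Since $x_N^*$ minimizes the Lagrangian,

$$\min f_w\le f_w(x_N^*)\le f_w(x^\circ)+\Big(\sum_i\lambda_i\Big)\max_\delta g(x^\circ,\delta),$$

which bounds the mass. A sub-sample is a support set exactly when it carries a multiplier vector. The multiplier vectors of minimal support are the vertices, and their gradients are linearly independent.

(b) Let $x_A(\cdot)$ be the solution map for a sub-sample $A$. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. So, outside a null set, $J_N(w)=Dx_A(w)$ for every support set $A$.

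If $A$ is irreducible, its gradients are independent and its multipliers are positive. Differentiating its optimality conditions by the implicit function theorem gives

$$Dx_A=Z_A(Z_A^TQ_AZ_A)^{-1}Z_A^T,$$

where the columns of $Z_A$ form a basis of the orthogonal complement of the gradients. Thus $Q_A^{1/2}J_NQ_A^{1/2}$ is an orthogonal projection of rank $d-|A|$. All the claims follow. ∎

In particular, for almost every $w$, deleting redundant scenarios one at a time, in any order, ends at a smallest support set.

*Theorem 2:* Under Assumption 2, the eigenvalues of $Q(w)J(w)$ lie in $[0,1]$ for $\rho$-almost every $w$. Define $\bar p_0,\ldots,\bar p_d$ by

$$\sum_{h=0}^d\bar p_hz^h=\int\det\big(zI+(1-z)Q(w)J(w)\big)\rho(w)\,dw. \tag{20}$$

(a) For every sequence $\delta_1,\delta_2,\ldots$ dense in $\Delta$, $\int\mathbf 1_{\{s_N^*(w)=h\}}\rho(w)dw\to\bar p_h$. Hence $\mathrm P\{s_N^*=h\}\to\bar p_h$ for every $\mathbb P$ with support $\Delta$.

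(b) If $h\ge1$ and $\bar p_h>0$, then

$$\liminf_{N\to\infty}\ \inf_{\epsilon\in[0,1]}\Big[\mathrm P\{V(x_N^*)\le\epsilon\mid s_N^*=h\}-B_{N,h}(\epsilon)\Big]\ge0.$$

If also $\mathbb P\{g(x,\delta)=0\}=0$ for every $x$, the expression in brackets tends to zero uniformly in $\epsilon$.

*Proof:* (a) The solutions $x_N^*(w)$ are bounded, because their cost is at most the robust optimal cost. By density of the scenarios, every limit point is robustly feasible, and so equals $\bar x(w)$. The common Lipschitz bound makes the convergence locally uniform in $w$.

Let $Q_N(w)=Q_A$ for the first irreducible support set $A$ in a fixed ordering. View its multipliers as a measure $\lambda_N$ on $\Delta$. These measures have bounded mass. Any weak limit point $\lambda$ satisfies the stationarity condition and $\int g(\bar x(w),\delta)\lambda(d\delta)=0$, so it is a multiplier of the robust program. By condition iii, $Q_N(w)\to Q(w)$ for $\rho$-almost every $w$. The matrices $Q_N$ are uniformly bounded on bounded sets of $w$.

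We now use the weak continuity of minors [8, Section 8.3]: if uniformly Lipschitz maps converge locally uniformly, then each minor of their Jacobians converges weak-$*$ in $L^\infty$ to the corresponding minor of the limit. Applied to the entries, this carries $0\preceq J_N\preceq Q_N^{-1}$ to the limit, which proves the claim on the eigenvalues.

By (19) and the Cauchy–Binet formula,

$$z^{s_N^*}=\sum_{n=0}^dz^{d-n}(1-z)^n\sum_{|I|=|I'|=n}\det(Q_N)_{I,I'}\,\det(J_N)_{I',I}.$$

On any ball, $\rho\det(Q_N)_{I,I'}$ converges in $L^1$, while $\det(J_N)_{I',I}$ converges weak-$*$. Hence the integral of $z^{s_N^*}\rho$ over the ball converges to the corresponding part of (20). For $z\in[0,1]$, both determinants lie in $[0,1]$, so the complement of a large ball contributes uniformly little. The generating polynomials therefore converge on $[0,1]$, and so do their coefficients. An independent sample is almost surely dense in $\Delta$, which gives the last claim in (a).

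(b) Support sets need not be unique, so we select one by means of auxiliary labels. Attach independent uniform labels $\ell_i\in[0,1]$ to the scenarios. Almost surely, $\sum_i\ell_i\lambda_i$ has a unique maximizer over the multiplier polytope. Call its support the *selected set*. By Lemma 3, it has $s_N^*$ elements.

Call $A$ a *basis* if it is an irreducible support set of its own program. Write $n_a=\nabla_xg(x_A,\delta_a)$ for $a\in A$. A labelled scenario $(\delta,\ell)$ *rejects* $A$ if $g(x_A,\delta)>0$, or if there are coefficients $\beta_a$ such that

$$g(x_A,\delta)=0,\qquad\nabla_xg(x_A,\delta)=\sum_{a\in A}\beta_an_a,\qquad\ell>\sum_{a\in A}\beta_a\ell_a.$$

We claim that, almost surely, $A$ is selected if and only if it is a basis that no other scenario rejects.

Suppose $A$ is selected. Then it is a basis and $x_A$ is feasible. If scenario $i$ rejected it in the second way, we could raise $\lambda_i$ by a small $t>0$ and lower each $\lambda_a$ by $t\beta_a$. This would stay in the polytope and increase $\sum_i\ell_i\lambda_i$, which is impossible.

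Conversely, suppose $A$ is a basis that is not rejected. Then it is an irreducible support set of $SP_N$. By Lemma 3, every vertex of the polytope, and hence every multiplier vector, is carried by active scenarios whose gradients lie in $\operatorname{span}\{n_a\}$. Let $\psi$ be the linear functional on this span with $\psi(n_a)=\ell_a$. For every multiplier vector,

$$\sum_i\ell_i\lambda_i\le\sum_{i:\lambda_i>0}\lambda_i\,\psi\big(\nabla_xg(x_A,\delta_i)\big)=\psi\big(w-\nabla f(x_A)\big),$$

with equality for the vector carried by $A$. So $A$ is selected, and the claim is proved.

Let $\tilde V$ be the probability that a new labelled scenario rejects the selected set. Then $\tilde V\ge V(x_N^*)$, with equality under the additional hypothesis in (b). By the claim and independence,

$$\mathrm P\{s_N^*=h,\ \tilde V\in dv\}=\binom Nh(1-v)^{N-h}M_h(dv),$$

where the measure $M_h$ does not depend on $N$. As in [5], [6] and [2, Theorem 4.1], this representation gives the moments

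$$\mathrm E\big[(1-\tilde V)^n\mid s_N^*=h\big]=\frac{\binom Nh}{\binom{N+n}h}\,\frac{\mathrm P\{s_{N+n}^*=h\}}{\mathrm P\{s_N^*=h\}}.$$

For $\tau>0$, take $n=\lfloor\tau N\rfloor$ and $n=\lceil\tau N\rceil$. By (a), the right-hand side tends to $(1+\tau)^{-h}$ in both cases. This is the Laplace transform of $\Gamma_h$. Thus, conditionally on $s_N^*=h$, the variable $-N\log(1-\tilde V)$ converges in law to $\Gamma_h$, and so does $N\tilde V$. Uniformity in $\epsilon$ follows as in Theorem 1. ∎

By (20), the limit is a mixture of sums of independent Bernoulli variables, and it depends on $\mathbb P$ only through $\Delta$. It can therefore be approximated by simulating from any convenient distribution with the right support.

When $f(x)=\frac12\|x\|^2$ and the constraints are affine, $x_N^*(w)$ is a Euclidean projection. In that case, part (a) is in essence the weak continuity of the support measures of convex sets [17, Section 4.2], [7]. In the same case, the error can be bounded at finite $N$.

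*Proposition 1:* Let Assumption 2 hold with $f(x)=\frac12\|x\|^2$ and $g$ affine in $x$. Let $\rho$ be $C^2$ with compact support. For any $\delta_1,\ldots,\delta_N$, let $\mathrm{gap}_N(w)$ be the optimal value of $RP$ minus that of $SP_N$. Then, for every $h$,

$$\left|\int\mathbf 1_{\{s_N^*(w)=h\}}\rho(w)\,dw-\bar p_h\right|\le2\int\mathrm{gap}_N(w)\,\|\nabla^2\rho(w)\|_*\,dw,$$

where $\|\cdot\|_*$ is the nuclear norm.

*Proof:* Let $-\varphi_1(w)$ and $-\varphi_0(w)$ be the optimal values of $SP_N$ and $RP$. Then $\nabla\varphi_1=x_N^*$, $\nabla\varphi_0=\bar x$ and $\varphi_1-\varphi_0=\mathrm{gap}_N$. The functions $\varphi_t=(1-t)\varphi_0+t\varphi_1$ satisfy $0\preceq\nabla^2\varphi_t\preceq I$.

Suppose first that they are smooth. For $|z|=1$, let $S_t=zI+(1-z)\nabla^2\varphi_t$. This matrix is normal, with eigenvalues in the closed unit disk, so its cofactor matrix $T_t$ has operator norm at most one. Since $S_t$ is a Hessian, $T_t$ is symmetric and has divergence-free rows. Differentiating in $t$ and integrating by parts twice gives

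$$\int\rho\,(\det S_1-\det S_0)\,dw=(1-z)\int_0^1\!\!\int(\varphi_1-\varphi_0)\operatorname{tr}(T_t\nabla^2\rho)\,dw\,dt.$$

The modulus of this expression is at most $2\int(\varphi_1-\varphi_0)\|\nabla^2\rho\|_*\,dw$.

The same bound holds in general by mollification, because the mollified Hessians converge boundedly almost everywhere. Here $Q_A=Q=I$, so the left-hand side is the difference of the two generating polynomials, by (19) and (20). Cauchy's estimate then bounds each coefficient. ∎

## IV. DIRICHLET PRIORS

We return to the prior $\pi'$ of [11]. For $d\ge2$, let $\mathcal R_d$ be the set of probability vectors with generating polynomial $z\prod_{i=1}^{d-1}(1-q_i+q_iz)$ for some $q\in[0,1]^{d-1}$.

*Theorem 3:* (a) The limits of $\boldsymbol p$ for programs in $d$ variables that satisfy Assumption 1 are exactly the elements of $\mathcal R_d$.

(b) Suppose that, under a prior $\pi$ on problems, Assumption 1 holds almost surely. Then the induced prior $\pi'$ converges weakly, as $N\to\infty$, to a distribution carried by $\mathcal R_d$.

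(c) Every Dirichlet prior on the full simplex gives $\mathcal R_d$ mass zero. The flat Dirichlet prior on the face $\{p_0=0\}$ gives it mass

$$\prod_{k=1}^{d-2}\binom{2k+1}{k}^{-1}. \tag{21}$$

*Proof:* (a) The limit (6) belongs to $\mathcal R_d$, with $r-1$ additional parameters equal to one. Conversely, given $q$, let $\mathcal X=[-1,1]^d$, let $\delta=(\delta^{(1)},\ldots,\delta^{(d-1)})$ be uniform on $[-1,1]^{d-1}$, and take

$$f(x)=-x_d+\tfrac12\sum_{i<d}(1-q_i)x_i^2,\qquad g(x,\delta)=x_d+\sum_{i<d}\sqrt{q_i}\,\delta^{(i)}x_i-\tfrac12\|\delta\|^2.$$

Assumption 1 holds with $\bar x=0$, the single worst case $0$, and $\bar\lambda_1=1$. Here $Z^TQZ=\operatorname{diag}(1-q_i)$ and $Z^THZ=\operatorname{diag}(q_i)$, so (6) is the required polynomial.

(b) By Theorem 1, $\boldsymbol p$ converges $\pi$-almost surely to an element of $\mathcal R_d$.

(c) The first claim holds because $p_0=0$ on $\mathcal R_d$. For the second, put $n=d-1$. The vector $(p_2,\ldots,p_d)$ is obtained from the elementary symmetric functions of $q$ by a triangular linear map with unit diagonal. The map from $q$ is therefore generically $n!$-to-one, with absolute Jacobian $\prod_{i<j}|q_i-q_j|$. The face has volume $1/n!$, so the mass is

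$$I_n=\int_{[0,1]^n}\prod_{i<j}|q_i-q_j|\,dq.$$

Selberg's formula [10] gives

$$I_n=\prod_{j=0}^{n-1}\frac{\Gamma(1+\frac j2)^2\,\Gamma(\frac{j+3}2)}{\Gamma(\frac{n+j+3}2)\,\Gamma(\frac32)}.$$

By the duplication formula, $I_n/I_{n-1}=\binom{2n-1}{n-1}^{-1}$. Since $I_1=1$, this gives (21). ∎

The product (21) is known as the probability that a polynomial with independent exponential coefficients has only real roots [14]. It equals $1/3$ for $d=3$ and $1/30$ for $d=4$. Since $\binom{2k+1}k\ge4^k/(k+1)$, it is below $10^{-1500}$ for $d=75$.

Theorem 3 does not affect the validity of the bounds in [11], and we do not claim that the control example there satisfies Assumption 1. It shows that, for regular programs and large samples, a prior is more naturally placed on the eigenvalues $q_i$ than on the simplex.

## V. WORKED EXAMPLE

A constant input $(x_1,\ldots,x_m)$ is chosen to offset an additive disturbance $\delta\in\mathbb R^m$. The cost is the worst squared deviation plus an input penalty with weight $\beta\ge0$. With $d=m+1$ and $\mathcal X=[-2,2]^d$, we take

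$$f(x)=x_d+\beta\sum_{i=1}^mx_i^2,\qquad g(x,\delta)=\sum_{i=1}^m(x_i+\delta^{(i)})^2-x_d.$$

The disturbance has an unknown continuous positive density on a centered, axis-aligned solid ellipsoid with semi-axes $1=\sigma_1>\sigma_2\ge\cdots\ge\sigma_m>0$.

The robust solution is $\bar x=(0,\ldots,0,1)$. There are two worst cases, $(\pm1,0,\ldots,0)$, each with multiplier $1/2$. The columns of $Z$ span the directions $x_2,\ldots,x_m$. Near the worst cases, use the coordinates $u=(\delta^{(2)},\ldots,\delta^{(m)})$ and $y\geq 0$, where

$$\pm\delta^{(1)}=\Big(1-\sum_{i\ge2}(\delta^{(i)}/\sigma_i)^2\Big)^{1/2}-y.$$

Then $\partial g/\partial y=-2$, $g_{uu}=-2\operatorname{diag}(\sigma_i^{-2}-1)$ and $Z^Tg_{xu}=2I$. Assumption 1 holds, with

$$Z^TQZ=2(1+\beta)I,\qquad Z^THZ=2\operatorname{diag}\Big(\frac{\sigma_i^2}{1-\sigma_i^2}\Big).$$

By Theorem 1, $s_N^*-2$ converges in law to a sum of independent Bernoulli variables with parameters

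$$\frac{\sigma_i^2}{1+\beta(1-\sigma_i^2)},\qquad i=2,\ldots,m.$$

A heavier input penalty thus lowers the limiting complexity.

For instance, let $m=3$, $\sigma_2^2=1/2$, $\sigma_3^2=1/4$ and $\beta=0$. The complexities $2$, $3$ and $4$ then have limit probabilities $3/8$, $1/2$ and $1/8$. The corresponding conditional $99\%$ quantiles of $NV(x_N^*)$ tend to approximately $6.64$, $8.41$ and $10.05$. None of these numbers depends on the density of the disturbance.
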